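# The Minimax Regret of Personalized Dynamic Pricing with an Inventory Constraint for Every Arrival Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sells a fixed stock to several observable consumer types whose demand functions are unknown. Chen and Gallego showed that regret $n^{-1/2}$ is attainable, up to logarithmic factors, in a market of size $n$ where all types arrive at constant rates. We determine how far this guarantee extends. For every pattern of arrivals over the season, we express the minimax regret through one scalar integral equation, with lower and upper bounds that differ by a factor $O((\log n)^2)$. Every exponent between $0$ and $1/2$ occurs, although the pattern is known and does not affect the optimal prices. Letting consumers arrive earlier can raise the regret polynomially. In the original constant-rate model, the same method shows that the number of dual updates made by Chen and Gallego's algorithm is optimal up to an additive constant.

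## 1. Introduction

Different kinds of consumers tend to shop at different times. Leisure travelers book before business travelers, and retailers open sales to members before the public. A firm may know this calendar well and still not know how each group responds to prices. If the groups share one stock, then the right price for today's consumers depends on the demand of consumers whom the firm has hardly met.

Chen and Gallego (2018) study personalized pricing with $M$ observable types, unknown nonparametric demand and a single inventory. Their algorithm alternates between estimating the optimal prices and estimating the shadow price of inventory. Its relative regret is $O((\log n)^{2+\delta}n^{-1/2})$ for any $\delta>0$. The alternation relies on two features of their setting: every type is always present, and the data of all types are pooled repeatedly. We quantify how much of each is needed.

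### 1.1. Contributions and Insights

Our first contribution is the minimax regret of every arrival pattern. We keep the demand functions, the stock and the market sizes of Chen and Gallego, and let type $m$ arrive with a known density $w_m$ over the season $[0,1]$. Let $H$ solve

$$H(t)^5=1+n\min_{m}\int_0^t w_m(u)H(u)\,du,\qquad\text{and put}\qquad \Phi_n(w)=\sum_{m=1}^M\int_0^1\frac{w_m(t)}{H(t)^2}\,dt. \tag{1}$$

Theorem 1 states that the minimax regret lies between $C^{-1}(\log n)^{-3/2}\Phi_n(w)$ and $C(\log n)^{1/2}\Phi_n(w)$, with $C$ independent of $n$ and $w$.

Our second contribution concerns the constant-rate model itself. Suppose the data of different types are pooled only at prespecified times, while each type's price adapts freely to its own sales. Theorem 2 shows that near-optimal regret then requires $\log_{5/3}(\log n/\log\log n)-O(1)$ phases. Up to an additive constant, this is the number that Chen and Gallego use.

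The results have three qualitative consequences.

- **Being present is not enough.** If one type arrives at a constant rate and another at a rate proportional to $t^2$, then the best regret is $n^{-1/3}$ up to logarithms.
- **Earlier data can be worth less.** Suppose $\sqrt n$ consumers of a late type can be served in advance. The regret is $n^{-1/4}$ if they arrive together with the early type, and $n^{-1/5}$ if they arrive before it.
- **The shadow price is the only obstacle.** If that one number is revealed, then regret $n^{-1/2}$ is attainable, up to logarithms, for every pattern.

### 1.2. Literature Review

Besbes and Zeevi (2009) introduced nonparametric demand learning with an inventory constraint and proved a lower bound of order $n^{-1/2}$. Wang et al. (2014) and Lei et al. (2014) nearly match it for one type, Chen and Gallego (2018) for several types, and Miao and Wang (2024) for networks. All of these papers assume stationary arrivals.

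For nonstationary problems, Wang et al. (2021) and Liu et al. (2022) bound the worst-case regret in terms of the variation of an unknown environment. Lyu and Cheung (2023) let a common demand volume vary and use predictions of its total. Cheung et al. (2018) combine learning with adversarial arrivals and obtain competitive-ratio guarantees. Our bounds hold for each pattern separately, and the lower bound applies even when the pattern is known. We know of no earlier characterization of this kind for nonparametric pricing.

Doubly logarithmic lower bounds are known for batches (Perchet et al., 2016) and for price switches (Simchi-Levi et al., 2019). Theorem 2 limits neither price changes nor adaptation within a type. In this respect it is closer to the work of Tao et al. (2019) on collaborative best-arm identification. The underlying picture, in which each party needs the other's answer to know where to look next, is that of pointer chasing (Nisan and Wigderson, 1993).

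Our algorithm takes its empirical dual problem and its final interpolation from Chen and Gallego. They also suggest reusing data across phases, which we carry out. Our lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995; see Keskin and Zeevi, 2014, for pricing). We apply it to bound a density, as is standard in Malliavin calculus (Nualart, 2006, Section 2.1). The new step is to feed that density bound back into the Fisher information, which produces (1).

## 2. Problem Formulation

There are $M\ge2$ types and $nc$ units of stock, where $n\ge3$ and $nc$ is an integer. An *arrival pattern* is a vector $w$ of nonnegative measurable functions on $[0,1]$, each with integral one. It may depend on $n$. We write $W_m(t)=\int_0^tw_m$, and we call $n\int w_m$ over a period the *traffic* of type $m$ in that period.

At time $t$, the firm offers type $m$ a price $P_m(t)\in[0,p_{\max}]\cup\{p_\infty\}$. Sales to that type occur with intensity $nw_m(t)d_m(P_m(t))$. The null price has $d_m(p_\infty)=0$ and is forced once the stock is gone. We assign it the numerical value $p_{\max}+1$. Chen and Gallego's model is the case $w_m\equiv1$. Fixed differences in market size can be absorbed into the $d_m$.

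### 2.1. The Full-information Benchmark

The first two assumptions are those of Chen and Gallego, with the null price kept separate and with interiority made explicit.

**Assumption 1.** On $[0,p_{\max}]$, each $d_m$ is differentiable, with $0\le d_m\le M_1$ and $1/M_2\le-d_m'\le M_2$. The function $r_m(\lambda)=\lambda d_m^{-1}(\lambda)$ is twice differentiable, with $0<M_3\le-r_m''\le M_4$.

Let $\mathcal R_m(z)$ and $\mathcal P_m(z)$ be the maximum and the maximizer of $(p-z)d_m(p)$ over $[0,p_{\max}]$. The dual function is $g(z)=cz+\sum_m\mathcal R_m(z)$.

**Assumption 2.** The minimum of $g$ over $z\ge0$ is attained at some $z^*\in[0,\bar z]$. For all $m$ we have $\mathcal P_m([0,\bar z])\subset[\underline p,\bar p]$, where $0<\underline p<\bar p<p_{\max}$.

Fix $M$, $c$ and the constants above, and let $\mathcal D$ be the class of all $d=(d_1,\dots,d_M)$ that satisfy both assumptions. The letter $C$ denotes positive constants that depend only on this class. Put $p_m^*=\mathcal P_m(z^*)$ and $\Lambda=\max\{1,M_2/M_3\}$. The following facts are standard. All proofs are in Appendix B.

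**Proposition 1.** *For $d\in\mathcal D$ and $z\in[0,\bar z]$:*

1. *We have $\mathcal R_m'=-d_m(\mathcal P_m)$ and $\mathcal P_m=z-\mathcal R_m/\mathcal R_m'$. The values of $\mathcal R_m$, $-\mathcal R_m'$ and $\mathcal R_m''$ lie in $[1/C,C]$. The function $\mathcal P_m$ is increasing and $\Lambda$-Lipschitz.*
2. *For every price $p$, including $p_\infty$,*
$$C^{-1}(p-\mathcal P_m(z))^2\le\mathcal R_m(z)-(p-z)d_m(p)\le C(p-\mathcal P_m(z))^2.$$
3. *We have $\sum_md_m(p_m^*)\le c$, with equality if $z^*>0$.*

The fluid revenue (Gallego and van Ryzin, 1997) is $J_n^D=ng(z^*)=n\sum_mp_m^*d_m(p_m^*)$, which lies in $[n/C,Cn]$. Neither $J_n^D$ nor the prices $p_m^*$ depend on $w$.

Let $S(t)$ be the total sales up to $t$, and let $G_m(p)=\mathcal R_m(z^*)-(p-z^*)d_m(p)$. Expanding $G_m$ shows that every predictable price process satisfies

$$J_n^D-\mathsf E[\text{revenue}]=n\sum_m\int_0^1w_m(t)\,\mathsf E[G_m(P_m(t))]\,dt+z^*\big(nc-\mathsf E[S(1)]\big). \tag{2}$$

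This identity also holds in the *unrestricted system*, where sales continue after the stock is gone.

### 2.2. The Learning Policy and the Target Regret

The firm knows $n$, $w$ and $\mathcal D$, but not $d$. A policy $\pi$ is predictable with respect to the filtration $\mathcal F_t$ generated by the sales and a random seed. If $J_n^\pi$ is its expected revenue, then its regret and the minimax regret are

$$R_n^\pi(d,w)=1-\frac{J_n^\pi}{J_n^D},\qquad R_n^*(w)=\inf_\pi\sup_{d\in\mathcal D}R_n^\pi(d,w).$$

For the lower bounds, the class must leave room around some instance with scarce stock.

**Assumption 3.** Some $d^0\in\mathcal D$ has shadow price $z^0\in(0,\bar z)$, has continuous $r_m''$, and satisfies the bounds on $d_m'$ and $r_m''$ strictly.

One example is $d_m^0(p)=1-p$ with $p_{\max}=1$, $c=M/4$, $\bar z=3/4$, $[\underline p,\bar p]=[1/2,7/8]$ and $(M_1,\dots,M_4)=(1,2,1,3)$.

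Our target is $\Phi_n(w)$. For bounded measurable $f\ge0$, define

$$(\mathcal Tf)(t)=\Big(1+n\min_m\int_0^tw_mf\Big)^{1/5}.$$

**Lemma 1.** *The operator $\mathcal T$ has a unique bounded fixed point $H$. It is nondecreasing, and $1\le H\le(1+n)^{1/4}$. For every $A\ge1$,*

$$f\le A\,\mathcal Tf\ \Longrightarrow\ f\le A^{5/4}H,\qquad\qquad \mathcal Tf\le Af\ \Longrightarrow\ H\le A^{5/4}f.$$

If all types have the same cumulative profile $W$, then differentiation shows that

$$H=\big(1+\tfrac45nW\big)^{1/4}. \tag{3}$$

In that case $\Phi_n(w)$ is of order $n^{-1/2}$, the rate of Chen and Gallego.

## 3. A Primal-dual Algorithm with Data Reuse

### 3.1. The Intuition

Think of $1/H(t)$ as the uncertainty about the optimal prices at time $t$. To locate the maximizer of a curved profit function within $h$, the firm needs traffic of order $h^{-4}$ in a price window of width $h$. This is a density of $h^{-5}$ per unit of price.

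The firm must spread its experiments over a range of width $1/H$. Each unit of traffic therefore adds only $H$ to the density at the price that later turns out to matter. So type $m$ is resolved to the width $h_m$ given by $h_m^{-5}\approx1+n\int_0^tw_mH$.

The shadow price depends on every type, and every optimal price depends on the shadow price. Hence $1/H\approx\max_mh_m$, which is (1).

### 3.2. Description of the Algorithm

Let $\gamma=\frac12\min\{\underline p,\,p_{\max}-\bar p\}$. Every type starts with the price interval $I_{m,0}=[\underline p-\gamma,\bar p+\gamma]$, whose length we call $\Delta_0$. The first dual interval is $Z_0=[0,\bar z]$. Put $q=\Delta_0/\gamma>2$, and put $\Delta_j=\Delta_0q^{-j}$ for all integers $j$. The constants $N$, $B$ and $B'$ are chosen in Section 3.3.

**Schedule.** The phases are numbered $j=0,1,\dots$, and we set $f(t)=q^j$ during phase $j$. That phase ends, and the next begins, at the first time $t$ such that

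$$n\min_m\int_0^tw_mf=Bq^{5j}\log n. \tag{4}$$

The schedule is deterministic and defines $f$ on all of $[0,1]$. The algorithm follows it until $t^\circ$, the first time at which $\min_mW_m=1/2$.

**Experiments.** In phase $j$, each successive unit of type-$m$ traffic is a *sweep*. During a sweep the price moves across $I_{m,j}$, linearly in traffic. Let $k_{m,j}$ be the number of complete sweeps in the phase, and put $u_{m,j}=\sum_{i\le j}k_{m,i}/\Delta_i$.

**Updates.** When phase $j$ ends, the algorithm takes three steps.

1. It cuts $I_{m,j}$ into $N$ cells of width $b_j=\Delta_j/N$, whose midpoints form the *grid*. For a grid point $p$, it counts the type-$m$ sales made at prices in that cell during the complete sweeps of *all* phases $0,\dots,j$. Dividing the count by $u_{m,j}b_j$ gives $\hat d_{m,j}(p)$.
2. With $p$ ranging over the grid of each type, it computes
$$\hat z_j\in\arg\min_{z\in Z_j}\Big\{cz+\sum_m\max_p\,(p-z)\hat d_{m,j}(p)\Big\},\qquad \hat p_{m,j}\in\arg\max_p\,(p-\hat z_j)\hat d_{m,j}(p).$$
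3. It lets $I_{m,j+1}$ be the interval of length $\Delta_{j+1}$ centered at the projection of $\hat p_{m,j}$ onto $[\underline p,\bar p]$. It lets $Z_{j+1}$ be the set of points of $[0,\bar z]$ within $\Delta_{j+1}/(8\Lambda)$ of $\hat z_j$.

**Clearing the stock.** At time $t^\circ$, put

$$\delta^2=\sum_m\int_0^{t^\circ}w_mf^{-2},$$

and let $J$ be the largest integer with $\Delta_J\ge B'\delta$. If $J<1$, the algorithm stops selling. Otherwise, let $p_m^l$ and $p_m^u$ be the lowest and highest grid points of $I_{m,J}$. Let $n_m=n(1-W_m(t^\circ))$ be the remaining traffic, and define

$$\hat S(\vartheta)=S(t^\circ)+\sum_mn_m\big[\vartheta\,\hat d_{m,J}(p_m^l)+(1-\vartheta)\,\hat d_{m,J}(p_m^u)\big].$$

The algorithm takes the largest $\vartheta\in[0,1]$ with $\hat S(\vartheta)\le nc$, or $\vartheta=0$ if there is none. It charges type $m$ the price $p_m^l$ for the next $\vartheta n_m$ units of traffic, and $p_m^u$ afterwards.

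### 3.3. Choice of Parameters

We set $B'=16M_2(1+M_2\Delta_0\sqrt M)$. We take $N\ge4$ and then $B\ge4$ large enough for Lemma 2 below. None of these constants depends on $n$ or $w$.

If phase $j$ ends, then (4) gives $q^{4j}\le n$. Thus $f\le qn^{1/4}$, and

$$\delta^2\ge\tfrac12f(t^\circ)^{-2}\ge C^{-1}n^{-1/2}. \tag{5}$$

Since $B'\ge2\Delta_0$, we have $q^{-J}\ge2\delta>1/f(t^\circ)$. So phase $J$ has ended by $t^\circ$ whenever $J\ge1$, and the last step is well defined.

At time $t$ the algorithm uses $w$ only on $[0,t]$. It needs the total size of each market, but no forecast of the timing.

## 4. Analysis

### 4.1. The Upper Bound

We first show that the intervals contain the optimal prices, although the same observations are used repeatedly.

**Lemma 2.** *For suitable $N$ and $B$, the following holds in the unrestricted system with probability at least $1-1/n$. For every $m$ and every phase $j$ that ends by $t^\circ$:*

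1. *at all grid points, $|\hat d_{m,j}-d_m|\le\Delta_j^2/(8M_2\Delta_0)$;*
2. *the price $p_m^*$ is within $\Delta_{j+1}/8$ of the center of $I_{m,j+1}$.*

The demand estimates are accurate to second order in the interval width. This lets the last step clear the stock with an error of order $n\delta^2$.

**Proposition 2.** *For all $d\in\mathcal D$ and all $w$, the algorithm satisfies $R_n^\pi(d,w)\le C\delta^2\le C(\log n)^{1/2}\Phi_n(w)$.*

### 4.2. The Lower Bound

We draw $d$ from a prior that is uncertain at every location and scale. It is convenient to perturb the functions $\mathcal R_m$, because $g$ is linear in them. A superscript $0$ refers to the instance of Assumption 3.

Choose $\eta>0$ such that $Z=[z^0-2\eta,z^0+2\eta]\subset(0,\bar z)$. Fix a smooth function $\psi$ that vanishes outside $(-1,1)$ and satisfies $\psi(x)=x$ for $|x|\le1/2$. Let $s_0\le\min\{1,\eta/2\}$ and $a_0\le1$ be small positive constants. Put $\ell=\lceil\log_2n\rceil$, and for $1\le j\le\ell$ put $s_j=2^{-j}s_0$ and $a_j=a_0/\ell$. Define

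$$\mathcal R_m^\theta=\mathcal R_m^0+\sum_{j=0}^{\ell}\ \sum_{i\in\mathbb Z:\,|i|s_j\le\eta}\theta_{m,j,i}\,\psi_{j,i},\qquad \psi_{j,i}(z)=a_js_j^2\,\psi\Big(\frac{z-z^0}{s_j}-i\Big). \tag{6}$$

**Lemma 3.** *If $a_0$ is small enough, then for all coefficients in $[-1,1]$ there is an instance $d^\theta\in\mathcal D$ whose functions $\mathcal R_m$ on $[0,\bar z]$ are given by (6). It satisfies $|z^*-z^0|\le\eta/2$, and $d_m^\theta=d_m^0$ outside $\mathcal P_m^0(Z)$. For $p\in\mathcal P_m^0(Z)$,*

$$\frac{\partial\log d_m^\theta(p)}{\partial\theta_{m,j,i}}=\frac{\psi_{j,i}(\zeta)}{\mathcal R_m^\theta(\zeta)},\qquad\text{where }\ \zeta=(\mathcal P_m^\theta)^{-1}(p). \tag{7}$$

Let the coefficients be independent, with density $\mu(x)=\cos^2(\pi x/2)$ on $[-1,1]$. In the lower bounds, $\mathsf P$ and $\mathsf E$ include this prior, so $z^*$ and $p_m^*$ are random.

Fix any predictable price process, in either the real or the unrestricted system. Call $Y$ a *$(k,t)$-estimator* if it is a real function of the history up to $t$, the coefficients of all types other than $k$, and independent randomization. The next lemma says that a lack of local data on one type prevents the firm from locating the optimal price of any type.

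**Lemma 4.** *Let $s_0$ be small enough. For all types $k$ and $m$, possibly equal, every $(k,t)$-estimator $Y$, every $0\le j\le\ell$ and every $h>0$,*

$$\mathsf P(|Y-p_m^*|\le h)\le Ch\Big(\frac1{a_js_j}+s_j\sqrt{Q}\Big),\qquad Q=n\int_0^tw_k(u)\,\mathsf P\big(|P_k(u)-p_k^*|\le2\Lambda s_j\big)\,du.$$

The probability inside $Q$ has the same form as the one on the left, because each past price is itself an estimator. Choosing the best scale gives a closed inequality.

**Lemma 5.** *There is a number $A$ with $1\le A\le C(\log n)^{3/5}$ for which the following holds. Suppose $F$ is measurable and $\mathsf P(|P_k(u)-p_k^*|\le h)\le hF(u)$ for all $0<u\le t$ and $h>0$. Then every $(k,t)$-estimator $Y$ satisfies, for all $m$ and $h>0$,*

$$\mathsf P(|Y-p_m^*|\le h)\le hA\Big(1+n\int_0^tw_kF\Big)^{1/5}.$$

Lemma 1 now limits the precision of every policy at every time.

**Proposition 3.** *For every policy and all $m$, $t$ and $h>0$,*

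$$\mathsf P(|P_m(t)-p_m^*|\le h)\le C(\log n)^{3/4}H(t)\,h.$$

*Consequently, its regret averaged over the prior is at least $C^{-1}(\log n)^{-3/2}\Phi_n(w)$.*

Propositions 2 and 3 together give the main theorem.

**Theorem 1.** *Under Assumptions 1–3, there is a constant $C$ such that for all $n\ge3$ and every arrival pattern $w$,*

$$\frac{\Phi_n(w)}{C(\log n)^{3/2}}\ \le\ R_n^*(w)\ \le\ C(\log n)^{1/2}\,\Phi_n(w).$$

### 4.3. The Number of Dual Updates

We now return to $w_m\equiv1$. A *$K$-phase policy* has deterministic times $0=\tau_1\le\dots\le\tau_{K+1}=1$. During $(\tau_i,\tau_{i+1}]$, the price of type $m$ may depend on the seed, on all sales up to $\tau_i$, and on the sales of type $m$ since then. A stock-out overrides these rules and closes all types.

Define

$$\beta_K=(3/5)^{K-1},\qquad e_K=\frac{1-\beta_K}{2-\beta_K}.$$

Thus $e_1=0$, $e_2=2/7$, $e_3=16/41$, and $e_K$ increases to $1/2$. These exponents come from a discrete version of (1).

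**Lemma 6.** *Let $E_1,\dots,E_K\ge0$ have sum at least $n$. If $X_1=1$ and $X_{i+1}=X_i+E_iX_i^{1/5}$, then $\sum_{i\le K}E_iX_i^{-2/5}\ge\frac12n^{1-e_K}$.*

**Theorem 2.** *Under Assumptions 1–3 and with $w_m\equiv1$, every $K$-phase policy satisfies*

$$\sup_{d\in\mathcal D}R_n^\pi(d,w)\ge C^{-1}(\log n)^{-3/2}\,n^{-e_K},$$

*where $C$ does not depend on $K$. Hence, for any fixed $b$, worst-case regret $O((\log n)^bn^{-1/2})$ requires*

$$K\ge\log_{5/3}\frac{\log n}{\log\log n}-O(1).$$

Chen and Gallego take as their number of phases the least $k$ with $n^{\beta_k/2}\le(\log n)^{2+16\epsilon}$, and they pool the data once more within the last phase. Their policy therefore has $\log_{5/3}(\log n/\log\log n)+O(1)$ phases in our sense. No improvement of the primal learning step can save more than a constant number of them.

## 5. Discussion

We evaluate $\Phi_n$ for three families of patterns. By Theorem 1, each value is the minimax regret up to logarithmic factors. The symbol $\asymp$ denotes equality up to constant factors.

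### 5.1. Types That Start Slowly

**Corollary 1.** *Let $W_m(t)=t^{\alpha_m}$ for fixed $\alpha_m>0$. Let $\underline\alpha$ and $\bar\alpha$ be the smallest and largest of these exponents. Then*

$$\Phi_n(w)\asymp\begin{cases}n^{-1/2}&\text{if }\bar\alpha<2\underline\alpha,\\ n^{-1/2}\log n&\text{if }\bar\alpha=2\underline\alpha,\\ n^{-\underline\alpha/\bar\alpha}&\text{if }\bar\alpha>2\underline\alpha.\end{cases}$$

The rate $n^{-1/2}$ thus survives large changes in the mix of consumers, up to a sharp threshold. Beyond it, every exponent in $(0,1/2)$ occurs for a fixed pattern in which all types are present at all positive times.

### 5.2. The Timing of a Preview

**Corollary 2.** *Let $M=2$ and $1/n\le\varepsilon\le1/2$. Suppose a fraction $1-\varepsilon$ of type 2 arrives after all of type 1.*

1. *If the other fraction $\varepsilon$ arrives in proportion with type 1, then $\Phi_n(w)\asymp(\varepsilon n)^{-1/2}$.*
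2. *If it arrives before type 1, then $\Phi_n(w)\asymp\varepsilon+(\varepsilon n)^{-2/5}$.*

At $\varepsilon=n^{-1/2}$ the two rates are $n^{-1/4}$ and $n^{-1/5}$. In the second case, the firm has seen more of type 2 at every moment at which it serves type 1. However, it had to choose its test prices before knowing which part of the demand curve would matter. Sample sizes alone therefore do not determine what the firm knows.

### 5.3. Types That Take Turns

**Corollary 3.** *Suppose the season can be cut into $K+1$ intervals such that some type is absent from each. Then $\Phi_n(w)\ge\frac12n^{-e_K}$. For each fixed $K$ and each $n$, some such pattern has $\Phi_n(w)\le C_Kn^{-e_K}$.*

With two intervals, the regret does not decay at any polynomial rate. With three, the best possible calendar gives $n^{-2/7}$.

The calendars in the proof give interval $i$ traffic of order $\rho^{2-\beta_i}$, where $\rho$ is the absolute loss. At $\rho=\sqrt n$, this is a fraction $n^{-(1/2)(3/5)^{i-1}}$ of the market. Up to logarithms, these are the phase lengths of Wang et al. (2014) and of Chen and Gallego.

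### 5.4. The Value of the Shadow Price

**Proposition 4.** *If the firm is told $z^*$, then some policy has regret at most $C(\log n)^{1/2}n^{-1/2}$ for all $d\in\mathcal D$ and all $w$.*

Every polynomial deterioration above is therefore a cost of learning the dual solution. This supports Chen and Gallego's view that the dual solution decouples the types. Their arrival pattern is one for which that solution is cheap to learn.

### 5.5. Remaining Questions

We have not closed the logarithmic gap in Theorem 1 or optimized the dependence of the constants on $M$. Theorem 2 does not cover pooling times chosen from the data. With several resources, or with smoother demand, the analogue of (1) remains to be found.

## Appendix A. Table of Notations

| Notation | Meaning |
|---|---|
| $w_m$, $W_m$ | Arrival density of type $m$ and its integral |
| $\mathcal R_m$, $\mathcal P_m$, $g$ | Optimal profit and price at a given unit cost; dual function |
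| $G_m$, $\Lambda$ | Profit loss at cost $z^*$; Lipschitz constant of $\mathcal P_m$ |
| $\mathcal T$, $H$, $\Phi_n$ | Operator behind (1); its fixed point; target regret |
| $I_{m,j}$, $Z_j$, $\Delta_j$, $b_j$ | Price interval, dual interval, interval width and cell width in phase $j$ |
| $f$, $t^\circ$, $\delta^2$ | Precision of the algorithm; end of learning; accumulated squared width |
| $\theta$, $s_j$, $a_j$, $\ell$ | Coefficients, scales, amplitudes and finest level of the prior |

## Appendix B. Proofs

We use two standard results. First, a Poisson variable $X$ with mean $\lambda$ satisfies (Canonne, 2017)

$$\mathsf P(|X-\lambda|\ge x)\le2\exp\Big(-\frac{x^2}{2(\lambda+x)}\Big). \tag{8}$$

Second, let $N_m$ count the sales to type $m$ under a fixed policy. Suppose the ratios $d_m^\theta/d_m^0$, with $0/0=1$, are bounded above and away from zero. Then on $\mathcal F_t$, the law under $d^\theta$ has a density $L_t$ with respect to the law under $d^0$ (Brémaud, 1981, Chapter VI), where

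$$\log L_t=\sum_m\int_0^t\log\frac{d_m^\theta}{d_m^0}(P_m(u))\,dN_m(u)-n\sum_m\int_0^tw_m(u)\,(d_m^\theta-d_m^0)(P_m(u))\,du. \tag{9}$$

**Proof of Proposition 1.** The demand rate $\lambda(z)=d_m(\mathcal P_m(z))$ is an interior maximizer of $r_m(\lambda)-z\lambda$. So $r_m'(\lambda(z))=z$, $\mathcal R_m'=-\lambda$ and $\mathcal R_m''=-1/r_m''(\lambda)\in[1/M_4,1/M_3]$. Also, $(p_{\max}-\bar p)/M_2\le\lambda\le M_1$. The first-order condition in the price gives $\mathcal R_m=(\mathcal P_m-z)\lambda=\lambda^2/|d_m'(\mathcal P_m)|$. Since $\mathcal P_m=d_m^{-1}(\lambda)$, part 1 follows.

For $p\le p_{\max}$, part 2 follows from Taylor's theorem for $r_m$ and the bounds on $d_m'$. For $p=p_\infty$, both $\mathcal R_m(z)$ and $p_\infty-\mathcal P_m(z)$ lie in $[1/C,C]$. Part 3 is the first-order condition for $z^*$. ∎

**Proof of Lemma 1.** The operator $\mathcal T$ is monotone and preserves the bounds $1\le f\le(1+n)^{1/4}$. Its iterates starting from $f=1$ increase to a fixed point $H$, which is nondecreasing.

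Suppose $f_1\le\mathcal Tf_1$ and $\mathcal Tf_2\le f_2$. The map $x\mapsto x^{1/5}$ is 1-Lipschitz on $[1,\infty)$, so

$$(f_1-f_2)^+(t)\le n\int_0^t\sum_mw_m\,(f_1-f_2)^+.$$

Gronwall's inequality gives $f_1\le f_2$. In particular, $H$ is unique.

Put $\kappa=A^{5/4}$, and note that $\mathcal T(\kappa f)\le\kappa^{1/5}\mathcal Tf$ for all $f$. If $f\le A\mathcal Tf$, then $f/\kappa\le\mathcal T(f/\kappa)$. If $\mathcal Tf\le Af$, then $\mathcal T(\kappa f)\le\kappa f$. Comparison with $H$ proves both implications. ∎

**Proof of Lemma 2.** To handle the reuse of data, we generate the sales in advance. Let $\Pi_m$ be independent Poisson processes on $I_{m,0}\times(0,\infty)$ with intensity $d_m(p)\,dp\,du$.

The prices at which sales occur in a complete sweep of phase $j$ form a Poisson process on $I_{m,j}$ with intensity $d_m(p)\,dp/\Delta_j$. We may therefore read them from the next unused horizontal strip of $\Pi_m$ of height $1/\Delta_j$. The intervals depend only on strips already used, so this construction has the correct law. Phase $j$ reveals $\Pi_m$ on $I_{m,j}\times(u_{m,j-1},u_{m,j}]$, where $u_{m,-1}=0$. All other sales use independent randomness.

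Each phase has at most one incomplete sweep per type. By (4), the deterministic heights satisfy

$$\Delta_0u_{m,j}\ge Bq^{5j}\log n-2q^j\ge\tfrac12Bq^{5j}\log n.$$

Hence $u_{m,j}b_j^5\ge\frac12B\Delta_0^4N^{-5}\log n$. For a fixed cell $\Gamma$ of width $b_j$, inequality (8) shows that

$$\Big|\frac{\Pi_m(\Gamma\times(0,u_{m,j}])}{u_{m,j}b_j}-\frac1{b_j}\int_\Gamma d_m\Big|\le b_j^2 \tag{10}$$

fails with probability at most $2\exp\big(-u_{m,j}b_j^5/(2M_1+2\Delta_0^2)\big)$.

The interval $I_{m,j}$ is determined by $j$ choices among $N$ grid points. So at most $N^{j+1}$ cells can occur for type $m$ in phase $j$. Since $q^{4j}\le n$, the total number of possible cells is at most a power of $n$ whose exponent does not depend on $B$. Given $N$, we choose $B$ so that (10) holds for all of them with probability at least $1-1/n$. We work on this event. The constants below do not depend on $N$ or $B$.

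We prove by induction that $z^*\in Z_j$, that $\mathcal P_m(Z_j)\subset I_{m,j}$, and that $I_{m,0}\supset\dots\supset I_{m,j}$. For $j=0$ this is Assumption 2. Suppose it holds for a phase $j$ that ends by $t^\circ$.

By nesting, the count that defines $\hat d_{m,j}$ is the count in (10). On $I_{m,0}$ we have $d_m\ge\gamma/M_2$, so the formula $d_m^{-1}(\lambda)=r_m(\lambda)/\lambda$ and Assumption 1 give $|d_m''|\le C$. A cell average thus differs from the midpoint value by at most $Cb_j^2$. Hence $|\hat d_{m,j}-d_m|\le Cb_j^2$ on the grid, which is part 1 for large $N$.

For $z\in Z_j$, some grid point is within $b_j/2$ of $\mathcal P_m(z)$. By Proposition 1, the empirical dual function is then within $Cb_j^2$ of $g$ on $Z_j$. Strong convexity of $g$ gives $|\hat z_j-z^*|\le Cb_j$. Likewise, $\hat p_{m,j}$ loses at most $Cb_j^2$ in profit at cost $\hat z_j$. So $|\hat p_{m,j}-\mathcal P_m(\hat z_j)|\le Cb_j$, and therefore $|\hat p_{m,j}-p_m^*|\le Cb_j$.

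Choose $N$ so that these errors are at most $\Delta_{j+1}/(8\Lambda)$. This gives part 2 and $z^*\in Z_{j+1}$. For $z\in Z_{j+1}$ we have $|\mathcal P_m(z)-p_m^*|\le\Delta_{j+1}/4$, so $\mathcal P_m(z)\in I_{m,j+1}$.

Finally, $I_{m,1}\subset I_{m,0}$ because $\Delta_1=\gamma$. For $j\ge1$, every point of $I_{m,j+1}$ is within $\frac58\Delta_{j+1}+\frac18\Delta_j<\frac12\Delta_j$ of the center of $I_{m,j}$. This completes the induction. ∎

**Proof of Proposition 2.** By (4), $\mathcal Tf\le(2B\log n)^{1/5}f$. Lemma 1 gives $H\le(2B\log n)^{1/4}f$, so $\delta^2\le C(\log n)^{1/2}\Phi_n(w)$. It remains to bound the regret by $C\delta^2$. If $J<1$, then $\delta>\Delta_1/B'$ and the bound is trivial. Assume $J\ge1$.

As in Lei et al. (2014), we work in the unrestricted system and charge for excess sales. Imposing the stock limit removes at most $p_{\max}(S(1)-nc)^+$ of revenue. By (2),

$$J_n^D-J_n^\pi\le n\sum_m\int_0^1w_m\,\mathsf E[G_m(P_m)]+\mathsf E\big[z^*(nc-S(1))+p_{\max}(S(1)-nc)^+\big]. \tag{11}$$

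Let $\mathcal E$ be the event of Lemma 2. On $\mathcal E$, the error $|P_m(t)-p_m^*|$ is at most $\Delta_0/f(t)$ before $t^\circ$, and at most $\Delta_J<qB'\delta$ afterwards. So the first term of (11) is at most $Cn\delta^2+C$.

The martingale $D(t)=S(t)-n\sum_m\int_0^tw_md_m(P_m)$ satisfies $\mathsf E[D(t)^2]\le nMM_1$. Let $\mathcal E'=\mathcal E\cap\{|D(t^\circ)|\le n\delta\}$. By Chebyshev's inequality and (5), its complement has probability at most $1/n+C/(n\delta^2)\le C\delta^2$.

On $\mathcal E'$, the Cauchy–Schwarz inequality gives

$$\Big|S(t^\circ)-n\sum_mW_m(t^\circ)d_m(p_m^*)\Big|\le(1+M_2\Delta_0\sqrt M)\,n\delta\le\frac{n\Delta_J}{16M_2}.$$

Since $N\ge4$, Lemma 2 gives $p_m^l+\Delta_J/4\le p_m^*\le p_m^u-\Delta_J/4$. Therefore

$$\hat d_{m,J}(p_m^u)+\frac{\Delta_J}{8M_2}\le d_m(p_m^*)\le\hat d_{m,J}(p_m^l)-\frac{\Delta_J}{8M_2}.$$

Because $\sum_mn_m\ge n/2$, the last two displays imply $\hat S(0)\le n\sum_md_m(p_m^*)\le\hat S(1)$. By Proposition 1, the chosen $\vartheta$ has $\hat S(\vartheta)\le nc$, with equality if $z^*>0$.

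On $\mathcal E'$, the last bracket in (11) is thus at most

$$C|S(1)-\hat S(\vartheta)|\le C|D(1)-D(t^\circ)|+Cn\Delta_J^2.$$

Outside $\mathcal E'$, it is at most $C(n+|D(1)|)$. Its expectation is therefore at most $C\sqrt n+Cn\delta^2$. By (5), the whole of (11) is at most $Cn\delta^2$. ∎

**Proof of Lemma 3.** At each point and scale, at most two bumps are active. Since $\sum_ja_j=2a_0$, the perturbation in (6) has $C^2$ norm at most $Ca_0$. It is supported in the interior of $Z$.

Write $R=\mathcal R_m^\theta$. For small $a_0$ we have $R>0$, $R'<0$ and $R''>0$ on $Z$. The function $P(z)=z-R/R'$ has derivative $RR''/(R')^2>0$, and it agrees with $\mathcal P_m^0$ near the ends of $Z$. So it maps $Z$ bijectively onto $\mathcal P_m^0(Z)$. Define $d_m^\theta(P(z))=-R'(z)$ for $z\in Z$, and $d_m^\theta=d_m^0$ elsewhere.

At $\lambda=-R'(z)$, the revenue rate is $r_m(\lambda)=R-zR'$. Differentiating gives

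$$(d_m^\theta)'(P(z))=-\frac{(R')^2}{R},\qquad r_m'(\lambda)=z,\qquad r_m''(\lambda)=-\frac1{R''}.$$

The first and third quantities are uniformly close to their unperturbed values, and the range of the demand function is unchanged. So Assumption 1 holds for small $a_0$. The middle identity and concavity show that $P(z)$ is the optimal price at cost $z$, with profit $R(z)$. For costs outside $Z$, nothing changes.

The derivative $g'$ changes by at most $Ca_0$, and $g''\ge1/C$. So for small $a_0$, the shadow price moves by at most $\eta/2$, and Assumption 2 holds.

By the implicit function theorem, $\zeta$ is continuously differentiable in $\theta$. We have $d_m^\theta(p)=R(\zeta)/(p-\zeta)$. The partial derivative of this expression in $\zeta$ vanishes, because $p-\zeta=-R(\zeta)/R'(\zeta)$. This proves (7). ∎

**Proof of Lemma 4.** We drop the superscript $\theta$, and write $s=s_j$, $a=a_j$, $\theta_i=\theta_{k,j,i}$, $\partial_i=\partial/\partial\theta_i$ and $z_i=z^0+is$. We differentiate along the vector field

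$$V_i=\psi'\big((z^*-z_i)/s\big).$$

At most two of the $V_i$ are nonzero. Since $|z^*-z^0|\le\eta/2$, some index in (6) has $|z^*-z_i|\le s/2$, and then $V_i=1$. Hence $1\le\sum_iV_i^2\le C$.

*Step 1: the field moves every optimal price.* Differentiating $g'(z^*)=0$ gives $\partial_iz^*=-asV_i/g''(z^*)$. Differentiating $p_m^*=z^*-\mathcal R_m(z^*)/\mathcal R_m'(z^*)$ then gives

$$\partial_ip_m^*=\frac{\mathcal R_m}{(\mathcal R_m')^2}\Big(\mathbb 1_{\{m=k\}}-\frac{\mathcal R_m''}{g''}\Big)asV_i-\mathbb 1_{\{m=k\}}\frac{\psi_{j,i}}{\mathcal R_m'},$$

where all functions are evaluated at $z^*$.

Recall that $g''=\sum_l\mathcal R_l''$ and $M\ge2$. The coefficient of $asV_i$ is therefore at least $1/C$ if $m=k$, and at most $-1/C$ otherwise. The last term is $O(as^2)$. These constants do not depend on $s_0$. Put $\sigma=1$ if $m=k$, and $\sigma=-1$ otherwise. For small $s_0$ and all $\theta$,

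$$\sigma\sum_iV_i\,\partial_ip_m^*\ge as/C. \tag{12}$$

*Step 2: integration by parts.* Let $\chi(x)=h\arctan(x/h)$. Then $|\chi|\le2h$, $\chi'\ge0$, and $\chi'\ge1/2$ on $[-h,h]$.

Fix the history, the randomization and all coefficients except $\theta_i$. This fixes $Y$. The function

$$\theta_i\mapsto\chi(p_m^*-Y)\,V_i\,\mu(\theta_i)\,L_t$$

is continuously differentiable and vanishes at $\pm1$, so its derivative integrates to zero. We integrate this identity over the other variables, with the history distributed as under $d^0$, and sum over $i$. The result is

$$\mathsf E\Big[\chi'(p_m^*-Y)\sum_iV_i\partial_ip_m^*\Big]=-\mathsf E\big[\chi(p_m^*-Y)\,(\Xi_1+\Xi_2+\Xi_3)\big],$$

where

$$\Xi_1=\sum_i\partial_iV_i,\qquad\Xi_2=\sum_iV_i\,\frac{\mu'(\theta_i)}{\mu(\theta_i)},\qquad\Xi_3=\sum_iV_i\,\partial_i\log L_t.$$

The bounds in Step 3 hold term by term, which justifies the use of Fubini's theorem. By (12),

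$$as\,\mathsf P(|Y-p_m^*|\le h)\le Ch\,\mathsf E\big[|\Xi_1|+|\Xi_2|+|\Xi_3|\big]. \tag{13}$$

*Step 3: the three terms.* We have $\partial_iV_i=s^{-1}\psi''((z^*-z_i)/s)\,\partial_iz^*$, so $|\Xi_1|\le Ca\le C$.

For $\Xi_2$, note that $V_i$ vanishes outside the event

$$\Omega_i=\{|z^*-z_i|<s\}=\{g'(z_i-s)<0<g'(z_i+s)\}.$$

Since $\psi_{j,i}'(z_i\pm s)=0$, this event is independent of $\theta_i$. At most two of the $\Omega_i$ occur together. Thus

$$\mathsf E|\Xi_2|\le\|\psi'\|_\infty\sum_i\mathsf P(\Omega_i)\int_{-1}^1|\mu'|\le C.$$

For $\Xi_3$, put $\xi(p)=\sum_iV_i\,\partial_i\log d_k(p)$. By (7), $|\xi|\le Cas^2$. Moreover, $\xi(p)\ne0$ requires $|\zeta-z^*|<2s$, and hence $|p-p_k^*|\le2\Lambda s$. By (9),

$$\Xi_3=\int_0^t\xi(P_k(u))\,\big[dN_k(u)-nw_k(u)d_k(P_k(u))\,du\big].$$

Given $\theta$, this is a martingale integral. Therefore

$$\mathsf E[\Xi_3^2]=n\int_0^tw_k(u)\,\mathsf E\big[\xi(P_k(u))^2d_k(P_k(u))\big]\,du\le Ca^2s^4Q.$$

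Substituting the three bounds into (13) and dividing by $as$ proves the lemma. ∎

**Proof of Lemma 5.** Put $U=n\int_0^tw_kF$. In Lemma 4 we have $Q\le\min\{n,\,2\Lambda s_jU\}$. So $h^{-1}\mathsf P(|Y-p_m^*|\le h)$ is at most each of

$$C\big(1+\sqrt{\min\{n,U\}}\big)\quad(j=0),\qquad\qquad C\big(\ell2^j+2^{-3j/2}\sqrt U\big)\quad(1\le j\le\ell).$$

There are three cases.

- If $U\le\ell^2$, use $j=0$ and $\sqrt U\le\ell^{3/5}U^{1/5}$.
- If $U>n^5$, use $j=0$ and $\sqrt n\le U^{1/5}$.
- Otherwise, $1<(U/\ell^2)^{1/5}\le2^\ell$. Choose $j$ with $2^{j-1}<(U/\ell^2)^{1/5}\le2^j$. Both terms of the second bound are then $O(\ell^{3/5}U^{1/5})$.

In each case the bound is at most $C\ell^{3/5}(1+U)^{1/5}$. ∎

**Proof of Proposition 3.** Let $F(t)$ be the supremum of $h^{-1}\mathsf P(|Y-p_m^*|\le h)$ over all $m$, all $h>0$ and all $\mathcal F_t$-measurable $Y$. This function is nondecreasing, and hence measurable. It is at most $C\sqrt n$, by Lemma 4 with $j=0$.

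Since $P_k(u)$ is $\mathcal F_u$-measurable, Lemma 5 applies to $F$ for every $k$. Taking the minimum over $k$ gives $F\le A\,\mathcal TF$. Lemma 1 then gives $F\le A^{5/4}H$, which is the first claim.

Now take $h=1/(2A^{5/4}H(t))$. The error of $P_m(t)$ exceeds $h$ with probability at least $1/2$, so

$$\mathsf E\big[(P_m(t)-p_m^*)^2\big]\ge\tfrac18A^{-5/2}H(t)^{-2}.$$

In the real system, the last term of (2) is nonnegative. The second claim follows from (2), Proposition 1 and $J_n^D\le Cn$. ∎

**Proof of Lemma 6.** Let $\rho=\sum_{i\le K}E_iX_i^{-2/5}$. Since the $X_i$ are nondecreasing and at least one,

$$X_{i+1}=1+\sum_{l\le i}\big(E_lX_l^{-2/5}\big)X_l^{3/5}\le(1+\rho)X_i^{3/5}.$$

By induction, $X_K\le(1+\rho)^{(5/2)(1-\beta_K)}$. Therefore

$$n\le\sum_iE_i\le\rho X_K^{2/5}\le\rho(1+\rho)^{1-\beta_K}.$$

As $n\ge3$, this forces $\rho\ge1$, and then $n\le2\rho^{2-\beta_K}$. Finally, $1/(2-\beta_K)=1-e_K$. ∎

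**Proof of Theorem 2.** Let $P_m$ denote the prices of the policy in the unrestricted system. The real prices agree with these until the stock-out, and equal $p_\infty$ afterwards. Since $G_m(p_\infty)\ge1/C$ and prices are bounded, the value of $G_m$ at the real price is always at least $(P_m-p_m^*)^2/C$. By (2), the average regret is at least $C^{-1}\int_0^1\mathsf E[(P_1(t)-p_1^*)^2]\,dt$.

Put $E_i=n(\tau_{i+1}-\tau_i)$, define $X_i$ as in Lemma 6, and let $\kappa=A^{5/4}$. Let $F=\kappa X_i^{1/5}$ on $(\tau_i,\tau_{i+1}]$. We show by induction on $i$ that $\mathsf P(|P_m(t)-p_m^*|\le h)\le hF(t)$ on this interval, for all $m$ and $h$.

Fix $m$ and choose $k\ne m$. In phase $i$, the price $P_m(t)$ is a function of the history up to $\tau_i$, the coefficients of type $m$, and the independent Poisson noise that drives type $m$ after $\tau_i$. So it is a $(k,\tau_i)$-estimator. We have $n\int_0^{\tau_i}F=\kappa(X_i-1)$. Lemma 5 and the induction hypothesis give

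$$\mathsf P(|P_m(t)-p_m^*|\le h)\le hA(\kappa X_i)^{1/5}=hF(t).$$

As in the proof of Proposition 3, the average regret is now at least $C^{-1}\kappa^{-2}n^{-1}\sum_iE_iX_i^{-2/5}$. Lemma 6 proves the first claim.

For the second claim, note that $\frac12-e_K\ge\beta_K/4$. Regret $O((\log n)^bn^{-1/2})$ thus requires $n^{\beta_K/4}=O((\log n)^{b+3/2})$. This means $\beta_K=O(\log\log n/\log n)$. ∎

**Proof of Corollary 1.** Let $f=(1+\frac45nt^{\bar\alpha})^{1/4}$. Every $w_m$ is at least $\underline\alpha/\bar\alpha$ times the density $\bar\alpha t^{\bar\alpha-1}$, and one of them equals this density. By (3), $(\underline\alpha/\bar\alpha)^{1/5}f\le\mathcal Tf\le f$. Lemma 1 gives $H\asymp f$, so

$$\Phi_n(w)\asymp\int_0^1t^{\underline\alpha-1}(1+nt^{\bar\alpha})^{-1/2}\,dt.$$

Splitting the integral at $t=n^{-1/\bar\alpha}$ gives the three cases. ∎

For the other two corollaries, put $x_m(t)=1+n\int_0^tw_mH$, so that $H^5=\min_mx_m$. The *cost* of a time interval is its contribution to $n\Phi_n(w)$.

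**Lemma 7.** *Suppose only type $m$ arrives in an interval, with traffic $E$. Let $y$ be the constant value of $\min_{k\ne m}x_k$ there. Then the cost of the interval lies between $Ey^{-2/5}$ and $Ey^{-2/5}+\sqrt{5E}$. At its end, $x_m\ge\frac13\min\{E^{5/4},Ey^{1/5}\}$.*

**Proof.** While $x_m\le y$, the derivative of $x_m^{4/5}$ is $\frac45nw_m$. So after traffic $v$ in the interval,

$$\min\{(4v/5)^{1/4},\,y^{1/5}\}\le H\le y^{1/5}.$$

Integrating $H^{-2}$ over $v\in[0,E]$ bounds the cost. Integrating $H$ over $v\in[E/2,E]$ bounds $x_m$. ∎

**Proof of Corollary 2.** Since $H$ is nondecreasing, the final interval of type 2 costs no more than the interval in which type 1 arrives. We may therefore ignore it.

In case 1, while type 1 arrives we have $H=(1+\frac45\varepsilon nW_1)^{1/4}$, as in (3). The cost is of order $n(\varepsilon n)^{-1/2}$.

In case 2, $H=1$ during the preview. The preview thus costs $\varepsilon n$ and ends with $x_2=1+\varepsilon n$. By Lemma 7, the next interval costs $n(1+\varepsilon n)^{-2/5}+O(\sqrt n)\asymp n(\varepsilon n)^{-2/5}$. ∎

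**Proof of Corollary 3.** Let $E_i$ be the total traffic in interval $i$, and define $X_i$ as in Lemma 6. Suppose all the $x_m$ are at most $X_i$ at the start of interval $i$. The absent type then keeps $H\le X_i^{1/5}$ throughout the interval, so all the $x_m$ are at most $X_{i+1}$ at its end. By induction, interval $i$ costs at least $E_iX_i^{-2/5}$. A type absent from the last interval has all its traffic in the first $K$, so Lemma 6 gives the lower bound.

For the construction it suffices to take $M=2$. Indeed, giving types $2,\dots,M$ the same profile leaves $H$ unchanged and multiplies $\Phi_n$ by at most $M$.

Let $\rho=n^{1-e_K}$, so that $\rho\ge\sqrt n$ and $\rho^{2-\beta_K}=n$. Let the two types alternate over $K+1$ intervals. For $i<K$, give interval $i$ the traffic $E_i=\rho^{2-\beta_i}/K$. Let the last two intervals carry what remains of the two types. Then $E_K,E_{K+1}\in[n/K,n]$, so $E_i\asymp\rho^{2-\beta_i}$ for all $i\le K$, with constants depending on $K$.

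Let $y_i$ be the value of $y$ in Lemma 7 for interval $i$. Then $y_1=1$ and $y_{i+1}\ge\frac13\min\{E_i^{5/4},E_iy_i^{1/5}\}$. Since

$$\tfrac54(2-\beta_i)\ \ge\ (2-\beta_i)+\tfrac12(1-\beta_i)\ =\ \tfrac52(1-\beta_{i+1}),$$

induction gives $y_i\ge C_K^{-1}\rho^{(5/2)(1-\beta_i)}$ for $i\le K$. By Lemma 7, each of the first $K$ intervals costs at most $C_K\rho$. Because $H$ is nondecreasing, the last interval costs at most $K$ times the preceding one. Thus $n\Phi_n(w)\le C_K\rho$. ∎

**Proof of Proposition 4.** We make three changes to the algorithm. Set $Z_j=\{z^*\}$ for all $j$. Give each type its own schedule $f_m$, by dropping the minimum in (4). Put $\delta^2=\sum_m\int_0^{t^\circ}w_mf_m^{-2}$, with $t^\circ$ as before.

Since $W_m(t^\circ)\ge1/2$ for every $m$, inequality (5) holds with each $f_m$ in place of $f$. So every type has finished its phase $J$ by $t^\circ$. The proof of Lemma 2 applies to each type separately. The proof that the regret is at most $C\delta^2$ then applies with $f_m$ in place of $f$.

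Lemma 1 for a single type, together with (3), gives $(1+\frac45nW_m)^{1/4}\le(2B\log n)^{1/4}f_m$. Hence

$$\delta^2\le C(\log n)^{1/2}\int_0^1\big(1+\tfrac45nv\big)^{-1/2}\,dv\le C(\log n)^{1/2}n^{-1/2}.\qquad∎$$
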